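# From n² to nd: Active Ranking under Weak Stochastic Transitivity by Learning Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of $n$ items from adaptively chosen noisy comparisons, assuming only Weak Stochastic Transitivity (WST). When adjacent items have probability gap $\Delta$, the best known guarantee that ignores the other gaps is $\widetilde O(n^2/\Delta^2)$. We show that one factor of $n$ can be replaced by the dimension of the model. If the logit matrix has rank $d$, our algorithm Witness-Rank uses $\widetilde O(nH_d)$ comparisons, where $H_d$ is the sum of the inverse squared gaps of the $d$ hardest adjacent pairs. The hidden factors are polylogarithmic, also in the largest logit. The algorithm needs no features, no incoherence and no knowledge of $d$ or of the gaps. For $4\le d<n$ and prescribed gaps of at most $1/4$, we prove a minimax lower bound that matches up to these factors and the term of the single hardest pair. For equal gaps and polynomially bounded logits, the minimax complexity is thus $\widetilde\Theta(nd/\Delta^2)$.

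The upper bound follows from a theorem for all WST instances. If every interval of the ranking contains $\tau$ unknown items that together beat its other items by a gap $\Delta$, then $\widetilde O(n\tau/\Delta^2)$ comparisons suffice. This can be near-linear even when only $O(n\log n)$ pairs are informative.

## 1 Introduction

Many ranking tasks must be solved from noisy pairwise outcomes, such as games between teams or votes between products. The weakest common assumption that makes the target well defined is *Weak Stochastic Transitivity (WST)*: the better item of each pair wins with probability above $1/2$. *Strong Stochastic Transitivity (SST)* adds that a pair is at least as easy to order as any pair lying between its two items. Under SST, noisy insertion sort is nearly optimal [2].

Lou et al. [1] argued that SST is often unrealistic. Teams have tactics that counter one another, and people judge different pairs by different features. Their algorithm Probe-Rank needs only WST, and its cost depends only on the pairs that are adjacent in the true ranking. That cost is $n$ times the cost of checking those pairs, so it is always at least quadratic. Their hard instance explains the extra factor: each item is informative only against its two neighbors, and has to search for them separately.

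The hard instance is very different from the motivating examples. A league has few tactics, and a product has few features. This suggests that the price of giving up SST should depend on the number of tactics or features, even when none of them is observed.

The difficulty is that such structure does not reveal which pairs to compare. An item may be informative against very few opponents. A useful opponent for one part of the ranking may be useless for another, and those parts are themselves unknown.

**Contribution.** We propose a $\delta$-correct algorithm, *Witness-Rank*, that learns useful opponents while it ranks. It takes no parameter other than $\delta$.

1. **A bound for every WST instance (Theorem 4).** The algorithm uses $\widetilde O(n\kappa)$ comparisons. Here $\kappa$ measures how many *witnesses* are needed to beat the remaining items of any interval of the ranking. Up to logarithmic factors, this is never worse than the bound of Probe-Rank, and it can be smaller by a factor of $n$.

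2. **Dimension replaces $n$ (Theorem 5).** Let $g_{(1)}\le\dots\le g_{(n-1)}$ be the adjacent gaps. If the logit matrix has rank $d<n$, the algorithm uses
$$\widetilde O\Big(n\sum_{j=1}^{d} g_{(j)}^{-2}\Big) \tag{1}$$
comparisons, with polylogarithmic dependence on the largest logit. The bound of Probe-Rank is the same expression summed over all $n-1$ pairs. Bound (1) also holds when only the matrix of gap *magnitudes* has rank $d$, whatever the ranking is.

3. **A lower bound (Theorem 6).** For $4\le d<n$ and every prescribed list of gaps at most $1/4$, order $n\sum_{j=2}^d g_{(j)}^{-2}$ comparisons are necessary in the worst case.

The results are theoretical. Our logarithmic factors are large, and we report no experiments.

## 2 Preliminaries

**Notation.** There are $n\ge2$ items. Item $v$ beats item $u$ with probability $p_{v,u}=1-p_{u,v}$, independently in every comparison. The gap of the pair is $\Delta_{v,u}=|p_{v,u}-\frac12|$. We write $[a,b]$ and $(a,b]$ for intervals of integers, and $x(N)=\sum_{v\in N}x(v)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $n$, $1/\delta$, the inverse adjacent gaps and the range $\Lambda$ of Definition 3.

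**Problem setup.** We assume WST throughout. In the analysis, items are named by their true ranks, so $p_{v,u}>\frac12$ whenever $v<u$. The algorithm does not see these names. For $u\ge2$ let $g_u=\Delta_{u-1,u}$. Let $g_{(1)}\le\dots\le g_{(n-1)}$ be these gaps in increasing order, and put
$$H_d=\sum_{j\le\min\{d,n-1\}}g_{(j)}^{-2}.$$

**Definition 1.** An algorithm is *$\delta$-correct* if, on every WST instance, it stops and returns the true ranking with probability at least $1-\delta$.

**Definition 2 (witnesses).** Let $\epsilon\in(0,1]$. A set $D\subseteq[a,b]$ is an *$\epsilon$-witness set* for $[a,b]$ if
$$\sum_{v\in D,\ v<u}\Delta_{v,u}^2\ge\epsilon^2\qquad\text{for every }u\in(a,b]\text{ with }g_u\ge\epsilon .$$
Let $\tau(\epsilon)$ be the least number such that every interval has an $\epsilon$-witness set of at most that size. Define
$$\kappa(\epsilon)=\frac{\tau(\epsilon)}{\epsilon^2}+\sum_{u:\,g_u<\epsilon}g_u^{-2},\qquad \kappa=\inf_{0<\epsilon\le1}\kappa(\epsilon). \tag{2}$$

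The whole interval is always a witness set. Different intervals may use unrelated witnesses, and nothing is required of subsets that are not intervals. If $g_{(1)}\ge\epsilon$, then $\tau(\epsilon)\ge1$. Otherwise $g_{(1)}^{-2}$ appears in the sum. In both cases,
$$\kappa(\epsilon)\ge\max\{\epsilon^{-2},g_{(1)}^{-2}\}. \tag{3}$$

**Definition 3 (dimension).** An instance has *dimension at most $d$ with range $\Lambda\ge1$* if some real $n\times n$ matrix $M$, of rank at most $d$ and with entries in $[-\Lambda,\Lambda]$, satisfies
$$\Delta_{v,u}\ge\tfrac15\min\{|M_{v,u}|,1\}\quad\text{for all }v<u,\qquad g_u\le|M_{u-1,u}|\quad\text{for all }u\ge2 .$$

These inequalities hold for the logit matrix $M_{v,u}=\ln(p_{v,u}/p_{u,v})$, because $\Delta_{v,u}=\frac12\tanh(|M_{v,u}|/2)$. They also hold for the probit matrix, for $M_{v,u}=p_{v,u}-\frac12$, and for $M_{v,u}=\Delta_{v,u}$. Low rank of any one of these matrices is therefore enough. Increasing nonadjacent gaps in an arbitrary way preserves the definition.

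## 3 Related work

**Exact ranking under WST.** Iterative-Insertion-Ranking (IIR) [2] pays for the hardest opponent of each item, even when that opponent is irrelevant to the ranking. Probe-Rank [1] removes this dependence at the cost of a factor $n$. Jin et al. [4] extend the latter guarantee to several oracles, again with the factor $n$. Quadratic worst-case lower bounds are known for approximate ranking under WST [3, 4]. Table 1 compares the upper bounds.

Table 1: Sample complexity of exact ranking, up to logarithmic factors.

| Algorithm | Assumption | Comparisons |
|---|---|---|
| IIR [2] | WST | $\sum_u\max_{v\ne u}\Delta_{v,u}^{-2}$ |
| Probe-Rank [1] | WST | $nH_{n-1}$ |
| Witness-Rank | WST | $n\kappa$, where $\kappa\le H_{n-1}$ |
| Witness-Rank | WST, dimension $d$ | $nH_d$ |

Karnin [5] and Saad, Thuot and Verzelen [6] use informative opponents to identify a Condorcet winner, without assuming WST. The search cost in [6] is charged to each row of the gap matrix separately. Our algorithm shares the search among items and recovers the whole ranking.

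**Low-dimensional models.** Rajkumar and Agarwal [7] introduced preference matrices that have low rank under a link function. They obtain approximate rankings from passive samples by matrix completion. The blade-chest model [8] is an example of this class, and [9] adds observed features. Jamieson and Nowak [10] rank actively from a known embedding. We seek the exact ranking with no features, and our preference matrix may have full rank.

**Generalized sorting.** In generalized sorting [11], only the edges of a *known* graph can be compared. After work of Kuszmaul and Narayanan [12] and of Khanna, Putterman and Song (see [14]), that problem is now solved with $O(n\log n)$ queries [14, 15]. Our informative pairs are hidden, so those algorithms do not apply directly.

**Techniques we borrow.** Extracting maxima repeatedly and testing pairs to a prescribed accuracy come from [1]. Storing a random known superior of each item comes from [13], and maintaining levels that are rebuilt periodically resembles [12]. Our weight updates and their rounding adapt Clarkson's reweighting [16] and online set cover [17]. Verifying a guessed answer follows [5]. Appendix B uses the standard determinant argument from linear bandits and online row sampling [18, 19]. The new ingredients are the search through piles, the delayed reinforcement rule, and an analysis in which the algorithm's own running time selects the intervals.

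## 4 Proposed algorithm

The core routine, Witness-Sort, takes an accuracy $\epsilon$ and a guess $k\ge1$ for the number of witnesses. Set
$$\lambda=\lceil20\log_2(2nk)\rceil,\qquad K=100\lambda^4 .$$
Let $T=2^L$ be the least power of two that is at least $32\lambda^2n$.

**Subroutine 1** Test$(v,u,\eta,\beta)$

1. Compare $v$ and $u$ a total of $\lceil2\eta^{-2}\ln(2/\beta)\rceil$ times.
2. Declare an item the winner if its winning frequency exceeds $\frac12+\frac\eta2$. Otherwise declare nothing.

Call a test *accurate* if the observed frequency differs from its mean by less than $\eta/2$. By Hoeffding's inequality, this has probability at least $1-\beta$. An accurate test never declares the wrong winner, and it declares the right one when $\Delta_{v,u}\ge\eta$.

**Probes.** Witness-Sort uses two operations. Each is evaluated at its first call and then remembered for the rest of that run.

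- Probe$(v,u)$ draws $U$ uniformly from $(0,1)$ and runs Test$(v,u,\eta,2^{-\lambda})$ with $\eta^2=\epsilon^2\max\{U/\lambda,\,1/(2n)\}$. We write $v\to u$ if $v$ is declared the winner. By convention $u\not\to u$.
- Deep$(u,w)$ runs Test$(v,u,\epsilon/\sqrt w,2^{-\lambda})$ for all $v\neq u$. It returns the items declared to beat $u$.

**Windows.** The routine runs for at most $T$ rounds. At each level $\ell=0,\dots,L$, the rounds are divided into consecutive *windows* of length $2^\ell$. Every round thus lies in one current window of each level.

**Piles.** Let $R$ be the set of items not yet output. Each $u\in R$ has ordered lists $B_*(u),B_L(u),\dots,B_0(u)$ of items known to beat it. These lists are initially empty. An item that is output is deleted from all lists. When a window of level $\ell$ begins, every list $B_\ell(u)$ is emptied.

An item is *free* if all its lists are empty. Otherwise its *parent* is the first entry of its first nonempty list. The free items form one *pile*, and the items with a common parent form a pile.

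**State of a window.** A window $W$ keeps three objects.

- Its *groups* are the piles as they were when $W$ began. Groups with fewer than $K$ items are initially *open*, and the others are *closed*. The union of the open groups is $S_W$.
- Its *weights* $x_W(v)$ are initially $1/n$ for all $n$ items.
- Its *pivot set* $J_W$ initially contains each item independently with probability $\min\{1,\lambda/n\}$. Whenever $x_W(v)$ increases by $\xi$, item $v$ is added with probability $\min\{1,\lambda\xi\}$, using a fresh coin.

Put $q_W=\min\{1,100\lambda^2k/|W|\}$.

**Subroutine 2** Play$(u)$

Perform steps 1–3 for each current window $W$, whose level we call $\ell$. If $u$ was played earlier in $W$, let $y$ be the vector $x_W$ as it was at the start of the most recent such round.

1. *Block.* Probe $u$ against $J_W\cap R$. Let $B_\ell(u)$ consist of the items $v\to u$ found, in uniformly random order.
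2. *Open.* For each power of two $m$ with $1\le m\le n$, do the following with probability $1/m$. Probe $u$ against all items of the closed groups with size in $[mK,2mK)$. If one of these groups contains some $v\to u$, open one such group.
3. *Reinforce.* With probability $q_W$, and provided $y$ is defined, find $N=\{v\in S_W\cap R:v\to u\}$. If $y(N)\le1$, replace $x_W(v)$ by $\max\{x_W(v),2y(v)\}$ for every $v\in N$.

Then perform step 4 once.

4. For each power of two $w$ with $1\le w\le k$, call Deep$(u,w)$ with probability $\min\{1,k/(nw)\}$. Let $B_*(u)$ consist of the returned items that lie in $R$, in uniformly random order.

**Subroutine 3** Witness-Sort$(\epsilon,k)$

For $t=1,\dots,T$:

1. Empty the lists of every level whose window begins now. Then initialize the new windows.
2. Play a free item other than the one played in round $t-1$.
3. While exactly one item is free, output it and remove it from $R$.
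4. If $R$ is empty, return the output sequence. If $R$ is nonempty and no item is free, fail.

The routine also fails if it completes $T$ rounds without returning, or if it is about to exceed $c_1nk\lambda^{14}/\epsilon^2$ comparisons. The absolute constant $c_1$ is fixed in Lemma 9.

**Algorithm 4** Witness-Rank$(\delta)$

For $b=1,2,\dots$, and for $j=0,\dots,b$:

1. Run Witness-Sort$(2^{-j},4^{b-j})$ independently $\lceil8\ln(2/\delta)\rceil$ times.
2. If more than half of the runs return the same ranking, test each of its consecutive pairs with $\eta=2^{-b}$ and $\beta=\delta/(2n4^b)$. Return that ranking if every test confirms it.

**Why it works.** Each window tries to learn the witnesses of the items that will be output during the following window. It does not know these items, but the analysis can identify them afterward.

Searching all of $R$ for witnesses would be too expensive for a short window. However, there are only $\widetilde O(k)$ piles. A pile that contains one of those witnesses must soon dissolve, so its size can be charged to the items that leave it. Step 2 finds these piles.

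Step 3 increases the weights of the witnesses without knowing which superiors are witnesses. It uses the old weights $y$ for the following reason. Since $u$ is free again, its remaining superiors in the probe graph escaped the earlier pivot sample. Their old weights must therefore be small, and doubling those weights adds few pivots.

## 5 Upper bound on the sample complexity of Witness-Rank

**Theorem 4.** *Let $\delta\in(0,1)$. On every WST instance, with probability at least $1-\delta$, Witness-Rank returns the true ranking after at most*
$$O\big(n\kappa\,\log^{15}(n\kappa)\,\log(2/\delta)\big)$$
*comparisons, where $\kappa$ is defined in (2).*

The proof is in Appendix A. The running time on this event is polynomial in $n$, $\kappa$ and $\log(2/\delta)$. Taking $\epsilon=1$ in (2) gives $\kappa\le H_{n-1}$, which recovers the guarantee of Probe-Rank up to logarithmic factors.

**Theorem 5.** *If a WST instance has dimension at most $d$ with range $\Lambda$, then $\kappa=O(H_d\log(n\Lambda H_d))$. Hence, with probability at least $1-\delta$, Witness-Rank returns the true ranking after at most*
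$$O\big(nH_d\,\log^{16}(n\Lambda H_d)\,\log(2/\delta)\big)$$
*comparisons.*

The proof is in Appendix B. The matrix $M$ appears only in the analysis, and the algorithm never estimates it.

**Remark.** The quantity $n\kappa$ is not a lower bound for each individual instance. For example, IIR is better under SST when one adjacent pair is much harder than the rest. One can also apply Witness-Rank with all outcomes reversed, which gives a second value of $\kappa$. Running these algorithms in parallel, each with confidence $\delta/3$, attains the best of the three bounds up to a constant factor.

## 6 Examples

In this section all adjacent gaps are at least $\Delta$. The guarantee of Probe-Rank is then $\widetilde O(n^2/\Delta^2)$.

**Tactics and features.** Suppose each team has one of $d$ unobserved styles, and the gap of a pair depends only on the two styles. The dimension is at most $d$ for every ranking, so $\widetilde O(nd/\Delta^2)$ comparisons suffice. Similarly, suppose $\Delta_{v,u}=|f(z_v,z_u)|$ for an unknown polynomial $f$ of degree $r$ and unknown features $z_v\in\mathbb R^p$, with $|f|\le1$ on these features. Then the dimension is at most $\binom{p+r}{r}$.

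**No large set of mutually hard items.** Suppose every $\alpha+1$ items include a pair with gap at least $\Delta$. Traverse an interval from its second item downward. Whenever no selected superior has gap at least $\Delta$ against the current item $u$, select both $u$ and $u-1$. The items that trigger a selection have pairwise gaps below $\Delta$. Thus $\tau(\Delta)\le2\alpha$, and the cost is $\widetilde O(n\alpha/\Delta^2)$.

**Very sparse information.** Let $2^{\nu(v)}$ be the largest power of two dividing $v$. Give $v$ gap $\Delta$ against the next $2^{\nu(v)}$ items, and give every other pair an arbitrarily small gap $\eta>0$. Each item then has at most $1+\log_2n$ informative superiors, one for each value of $\nu$.

For an interval $[a,b]$, start from $v_0=a$ and put $v_{i+1}=v_i+2^{\nu(v_i)}$. The terms smaller than $b$ form a witness set. Since $\nu(v_i)$ strictly increases, $\tau(\Delta)\le1+\log_2n$. Witness-Rank therefore uses $\widetilde O(n/\Delta^2)$ comparisons. The bound of IIR diverges as $\eta\to0$. For small $\eta$, even the bound of [6] for finding only the winner is at least of order $n^2/(\Delta^2\log n)$.

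## 7 Lower bound

**Theorem 6.** *Let $4\le d\le n-1$ and $0<\gamma_1\le\dots\le\gamma_{n-1}\le\frac14$. Let $\mathcal C$ be the class of WST instances whose logit matrix has rank at most $d$ and entries in $[-2n,2n]$, and which satisfy $g_{(j)}\ge\gamma_j$ for all $j$. Any algorithm that is correct with probability at least $3/4$ on every instance in $\mathcal C$ uses*
$$\Omega\Big(n\sum_{j=2}^{d}\gamma_j^{-2}\Big)$$
*comparisons in expectation on some instance in $\mathcal C$.*

The proof is in Appendix C. It hides order $d$ items in a known list, using rows like those of the hard instance in [1]. Truncating an algorithm shows that the same lower bound applies to any budget within which it succeeds with probability at least $3/4$.

On $\mathcal C$, Theorem 5 gives $\widetilde O(n\sum_{j=1}^d\gamma_j^{-2})$. The two bounds match up to logarithmic factors whenever $\gamma_1^{-2}=O(\sum_{j=2}^d\gamma_j^{-2})$. In particular, when all $\gamma_j$ equal $\Delta$, the minimax complexity at constant confidence is
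$$\widetilde\Theta(nd/\Delta^2).$$
The instances used for equal gaps have $\tau(\Delta)\le d$. Hence the dependence on the number of witnesses in Theorem 4 is also optimal in the worst case, up to logarithmic factors.

## 8 Conclusion and future work

Quadratic cost under WST requires some interval of the ranking to need many witnesses, provided the adjacent gaps are bounded below. Low-dimensional models always have few witnesses, and one algorithm learns them at nearly the minimax cost.

Three questions remain. Our bounds do not match when a single adjacent pair dominates $H_d$. The logarithmic factors should be reduced before the method is used in practice. Finally, our witnesses all act in the same direction, and we do not know whether a similar theorem holds when each item may use witnesses either above or below it.

## A Proof of the sample complexity upper bound

We use the following consequences of the parameter choices:
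$$\lambda\ge40,\qquad n\le2^{\lambda/20},\qquad T<64\lambda^2n,\qquad \max\{L,\log_2n,\log_2k\}+2\le\lambda .$$

Because answers are remembered, we may draw all answers of Probe and Deep before a run starts. Call this collection the *table*. It is independent of the other coins of Witness-Sort.

In Lemmas 7 and 8 the table is fixed and the cap on comparisons is removed. A call to Probe costs one *unit*, and a call to Deep$(u,w)$ costs $nw$ units.

**Lemma 7.** *For every table, Witness-Sort spends $O(nk\lambda^{11})$ units in expectation.*

*Proof.* Weights never decrease, so $x_W\ge y$ in step 3 of Play. Each reinforcement therefore adds at most $y(N)\le1$ to the total weight, which starts at $1$. At the end of $W$,
$$\mathbb E|J_W|\le\lambda(1+q_W|W|)=O(k\lambda^3).$$
The expected number of calls to Deep in the whole run is at most $2Tk/n=O(k\lambda^2)$.

An item that is not free either has its parent in a current pivot set or has previously been the subject of a call to Deep. Thus every window has $O(k\lambda^4)$ groups in expectation.

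Consider one round and one level.

- Step 1 costs $O(k\lambda^3)$ in expectation.
- Step 2 costs at most $2K$ per group in expectation, for a total of $O(k\lambda^8)$. It also adds at most $2K\lambda$ items to $S_W$ in expectation.
- Consequently $\mathbb E|S_W|\le O(k\lambda^8)+2K\lambda|W|$ throughout $W$. Step 3 costs at most $q_W\mathbb E|S_W|=O(k\lambda^8)$.

Step 4 costs at most $k\lambda$ per round in expectation. Summing over $T$ rounds and at most $\lambda$ levels proves the lemma. ∎

Call a table *good* if there are a set $X\subseteq[2,n]$ and powers of two $w_u\ge1$, for $u\in X$, with the following properties.

- **(G1)** If $v\to u$ or $v\in\text{Deep}(u,w)$, then $v<u$.
- **(G2)** We have $\sum_{u\in X}w_u\le k$, and $u-1\in\text{Deep}(u,w_u)$ for every $u\in X$.
- **(G3)** Every interval $[a,b]$ contains a set $D$ with $|D|\le k$ such that each $u\in(a,b]\setminus X$ has some $v\in D$ with $v\to u$.

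**Lemma 8.** *For a good table, Witness-Sort returns the true ranking with probability at least $0.99$.*

*Proof.* By (G1), the best item of $R$ is always free. Items are therefore output in their true order, and at least two items are free at the start of every round. It remains to show that the run finishes within $T$ rounds.

**Step 1: types of rounds.** For every $a<b$, fix a set $D$ as in (G3). We may assume $b\notin D$, so $|D|\le\min\{k,b-a\}$. For each $u\in(a,b]\setminus X$, fix a witness $v(u)\in D$ with $v(u)\to u$.

A round of a window $W$ *belongs to* $(W,a,b)$ if it plays some $u\in(a,b]\setminus X$ while $a\in R$. In that case $v(u)\in R$. According to the state at the start of the round, we call it:

- *hidden in class $m$*, if $v(u)$ lies in a closed group with size in $[mK,2mK)$;
- *new*, if it is not hidden, and either $y$ is undefined or $x_W(v(u))>y(v(u))$;
- *ripe*, otherwise.

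For fixed $(W,a,b)$, the type is known before the coins of that round's call to Play are tossed.

**Step 2: three likely events.**

*Coins.* Suppose $I_t\in\{0,1\}$ is determined before a fresh coin $C_t\sim\mathrm{Ber}(p)$ is tossed. Since $\mathbb Ee^{-C_t}\le e^{-p/2}$, we have $\mathbb E\exp\sum_tI_t(p/2-C_t)\le1$. By Markov's inequality, except with probability $e^{-\lambda}$,
$$\sum_tI_t\le\frac2p\Big(\sum_tI_tC_t+\lambda\Big). \tag{4}$$
We require (4) in three situations:

- for every $(W,a,b)$ and $m$, for the rounds hidden in class $m$, with the corresponding coin of step 2;
- for every $(W,a,b)$, for the ripe rounds, with the coin of step 3;
- for every $u\in X$, for the rounds that play $u$ while $u-1\in R$, with the coin for Deep$(u,w_u)$.

*Pivots.* Fix $W$, $u$ and an item $a'$, and let $A=\{v\ge a':v\to u\}$. Process the weight increments on $A$ one at a time, counting the initial weights as increments. An increment $\xi$ yields no pivot with probability $1-\min\{1,\lambda\xi\}\le e^{-\lambda\xi}$. Hence
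$$\mathbf 1\{J_W\cap A=\emptyset\}\,e^{\lambda x_W(A)}$$
is a nonnegative supermartingale starting from $1$. By the maximal inequality, except with probability $e^{-\lambda}$, we have throughout $W$
$$J_W\cap A=\emptyset\ \Longrightarrow\ x_W(A)\le1. \tag{5}$$
We require this for all $W,u,a'$.

*Records.* Call a list entry a *record* if it ranks below all entries preceding it. For a uniformly ordered list of length $r\le n$,
$$\mathbb E\,2^{\#\text{records}}=\prod_{i=1}^r(1+1/i)=r+1 .$$
Thus the list has more than $\lambda$ records with probability at most $(n+1)2^{-\lambda}$. We require that every list created has at most $\lambda$ records.

There are fewer than $2T$ windows, and at most $T\lambda$ lists are created. The probability that some requirement fails is at most
$$6Tn^2\lambda2^{-\lambda}\le384\,n^3\lambda^32^{-\lambda}<0.01 .$$
Assume from now on that all requirements hold.

**Step 3: rounds belonging to one triple.** Let $Z(W,b)$ be the total size of the groups of $W$ that contain an item smaller than $b$. We claim that the number of rounds belonging to $(W,a,b)$ is at most
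$$\frac{Z(W,b)}{25\lambda^3}+5\lambda(b-a)+\frac{|W|}{25\lambda}. \tag{6}$$

*Hidden rounds.* Let $r_m$ be the number of groups that contain an item smaller than $b$ and have size in $[mK,2mK)$. If $r_m=0$, no round is hidden in class $m$. Otherwise, consider such a round in which the class-$m$ coin succeeds. The probes find at least $v(u)\to u$, so a closed group is opened. That group contains an item smaller than $u\le b$. There are therefore at most $r_m$ successes.

By (4), at most $4\lambda mr_m$ rounds are hidden in class $m$. Since $\sum_m mKr_m\le Z(W,b)$, their total is at most $4\lambda Z(W,b)/K$. This is the first term of (6).

*New rounds.* Every weight has the form $2^i/n$ with $i\ge0$ and is at most $2$. It thus takes at most $\lambda$ values. For fixed $u$, the weight $x_W(v(u))$ strictly increases from one new round to the next. There are at most $\lambda(b-a)$ new rounds.

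*Ripe rounds.* Consider a ripe round, and write $R=[a',n]$. At its previous round in $W$, item $u$ stored every pivot in $R$ with an edge to $u$. That list has not expired, yet $u$ is free again. All its entries have therefore been output.

It follows that the pivot set at the start of that previous round was disjoint from $A=\{v\ge a':v\to u\}$. By (5), $y(A)\le1$.

If the coin of step 3 succeeds, then $v(u)\in N\subseteq A$, so the update is performed. Because $x_W(v(u))=y(v(u))$, it doubles the weight of $v(u)$. There are at most $\lambda|D|$ such doublings. If a ripe round exists, then $|D|\ge1$, and (4) bounds their number by
$$\frac{4\lambda|D|}{q_W}\le4\lambda(b-a)+\frac{|W|}{25\lambda}.$$
This proves (6).

**Step 4: moves.** Say that an item *moves* when it changes pile or is output. Between two rounds that play $u$, its lists only shrink. Since outputs occur in the true order, only a record can become the first entry of a list.

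There are at most $\lambda$ lists, each with at most $\lambda$ records. Each round therefore accounts for at most $\lambda^2$ changes to a new parent and one return to the free pile. The total number of moves is at most
$$T(\lambda^2+1)+n\le3T\lambda^2. \tag{7}$$

**Step 5: choosing the intervals.** Suppose that the run does not finish. We select triples as follows.

- For the unique window of level $L$, let $a$ be the best item never output and let $b=n$. This window has a single group, so $Z(W,b)=n$.
- Let $W$ and $W'$ be the first and second halves of a window. If some items are output during $W'$, write them as $a,\dots,b-1$ and select $(W,a,b)$. Here $b\le n$, because item $n$ is never output.

In the second case, every item counted by $Z(W,b)$ moves between the initialization of $W$ and the end of $W'$. To see this, first take a group with a parent. The parent ranks above an item smaller than $b$, so it is output by the end of $W'$. All members of the group must then have left that pile. For the group of free items, recall that an output occurs during $W'$. At that moment only one item is free, and it is output. Every originally free item has therefore moved.

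At a fixed level, the periods $W\cup W'$ are disjoint. By (7), the selected triples of each level satisfy
$$\sum Z(W,b)\le3T\lambda^2,\qquad\sum(b-a)\le n,\qquad\sum|W|\le T .$$
Summing (6) over at most $\lambda$ levels shows that at most
$$\tfrac4{25}T+5\lambda^2n \tag{8}$$
rounds belong to selected triples.

**Step 6: counting all rounds.** Consider a round $t$ that plays $u$. One of the following cases applies.

- *Item $u$ is the best item of $R$.* Two consecutive rounds play different items, so both can be of this kind only if an output occurs between them. There are at most $T/2+n$ such rounds.

- *We have $u-1\in R$ and $u\in X$.* Once Deep$(u,w_u)$ is called, item $u$ is not free until $u-1$ is output. So the corresponding coin succeeds at most once in these rounds. By (4) and (G2), there are at most $\sum_{u\in X}4\lambda(1+nw_u/k)\le8\lambda n$ such rounds.

- *Item $u-1$ is output in round $t$.* There are at most $n$ such rounds.

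- *We have $u\notin X$, and $u-1$ is output after round $t$ or never.* If it is never output, the round belongs to the selected triple of level $L$. Otherwise, take the smallest window containing both $t$ and the round in which $u-1$ is output. These rounds lie in its first half $W$ and second half $W'$, respectively. Then $u\in(a,b]$, and round $t$ belongs to the selected triple $(W,a,b)$. These rounds are counted by (8).

Adding the four cases gives
$$T\le\tfrac12T+\tfrac4{25}T+(5\lambda^2+8\lambda+2)n .$$
Thus $T\le18\lambda^2n$, which contradicts $T\ge32\lambda^2n$. ∎

**Lemma 9.** *There is an absolute constant $c_1$ such that the following holds. If $\epsilon\le\epsilon_0\le1$ and $k\ge2\epsilon_0^2\kappa(\epsilon_0)$, then Witness-Sort$(\epsilon,k)$ returns the true ranking with probability at least $3/4$.*

*Proof.* Let $X=\{u:g_u<\epsilon_0\}$. For $u\in X$, let $w_u$ be the least power of two that is at least $\epsilon_0^2/g_u^2$. Then
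$$\sum_{u\in X}w_u\le2\epsilon_0^2\sum_{u\in X}g_u^{-2}\le k,\qquad\epsilon/\sqrt{w_u}\le g_u .$$
The table contains at most $n^2\lambda$ tests. Except with probability $n^2\lambda2^{-\lambda}$, all are accurate, and then (G1) and (G2) hold.

For each interval $[a,b]$, fix an $\epsilon_0$-witness set $D$ of size at most $\tau(\epsilon_0)\le k$. Fix $u\in(a,b]\setminus X$. The witnesses with $\Delta_{v,u}^2<\epsilon_0^2/(2n)$ contribute at most $\epsilon_0^2/2$ to the sum in Definition 2. The other witnesses $v<u$ therefore contribute at least $\epsilon_0^2/2$.

For each of those other witnesses, the random accuracy of Probe$(v,u)$ satisfies $\eta\le\Delta_{v,u}$ with probability at least $\min\{1,\lambda\Delta_{v,u}^2/\epsilon_0^2\}$. These events are independent. The probability that none occurs is at most $e^{-\lambda/2}$. If one occurs and its test is accurate, then $v\to u$.

A union bound over $a,b,u$ shows that the table fails to be good with probability at most
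$$n^2\lambda2^{-\lambda}+n^3e^{-\lambda/2}<0.01 .$$

It remains to consider the cap. At the first call to a probe, its variable $U$ is independent of the past, and
$$\mathbb E\,\eta^{-2}=\epsilon^{-2}\,\mathbb E\min\{\lambda/U,2n\}\le\epsilon^{-2}\lambda(1+\ln(2n)).$$
The probe thus uses $O(\lambda^3/\epsilon^2)$ comparisons in conditional expectation. A call to Deep$(u,w)$ uses $O(nw\lambda/\epsilon^2)$ comparisons. By Lemma 7, the uncapped run uses $O(nk\lambda^{14}/\epsilon^2)$ comparisons in expectation.

Choose $c_1$ so that, by Markov's inequality, the cap is reached with probability at most $0.1$. Together with Lemma 8, the total failure probability is at most $0.12$. ∎

*Proof of Theorem 4.* The verification tests of Algorithm 4 are all accurate except with probability
$$\sum_{b\ge1}(b+1)\,n\,\frac{\delta}{2n4^b}\le\frac\delta2 .$$
When they are accurate, an accepted ranking has every consecutive pair in the right order. It is then the true ranking.

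Choose $\epsilon_0$ with $\kappa(\epsilon_0)\le2\kappa$. Choose $j$ with $\epsilon_0/2<2^{-j}\le\epsilon_0$, and let $b$ be the least integer with $4^b\ge8\kappa(\epsilon_0)$. By (3),
$$4^{b-j}\ge2\epsilon_0^2\kappa(\epsilon_0)\ge2,\qquad2^{-b}\le g_{(1)} .$$
In particular $j\le b$, so the pair $(b,j)$ is tried unless the algorithm has already stopped.

By Lemma 9 and Hoeffding's inequality, more than half of its runs return the true ranking, except with probability $\delta/2$. Accurate verification tests accept that ranking because $2^{-b}\le g_{(1)}$.

In any stage $b'$, each run has $k/\epsilon^2=4^{b'}$ and $\lambda=O(\log(n4^{b'}))$. Including verification, the stage uses
$$O\big(n4^{b'}\log^{15}(n4^{b'})\log(2/\delta)\big)$$
comparisons. Summing over $b'\le b$ and using $4^b\le64\kappa$ completes the proof. ∎

## B Proof of the bound in dimension $d$

*Proof of Theorem 5.* If $d\ge n-1$, then $\kappa\le H_{n-1}=H_d$. Otherwise, put $g=g_{(d)}$ and $\epsilon=g/6$. Let $M_v\in\mathbb R^n$ be row $v$ of $M$, written as a column vector.

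Fix an interval $[a,b]$. Start with $D=\emptyset$ and process $v=a,\dots,b-1$ in order. Add $v$ to $D$ if
$$M_v^\top V^{-1}M_v>1,\qquad\text{where}\quad V=\frac{g^2}4I+\sum_{w\in D}M_wM_w^\top .$$
Each addition at least doubles $\det V$. The sum of outer products has rank at most $d$ and trace at most $n^2\Lambda^2$. Hence
$$|D|\le d\log_2\big(1+4n^2\Lambda^2/g^2\big).$$
Finally, add $u-1$ for every $u\in(a,b]$ with $g_u<g$. This adds fewer than $d$ items.

We check that $D$ is an $\epsilon$-witness set. Let $u\in(a,b]$ have $g_u\ge\epsilon$. If $u-1\in D$, that item is a sufficient witness. Otherwise $g_u\ge g$, and $u-1$ was rejected. Let $V$ be the matrix at the time of rejection, and let $e_u$ be the $u$-th coordinate vector. By Cauchy–Schwarz,
$$g^2\le M_{u-1,u}^2\le\big(M_{u-1}^\top V^{-1}M_{u-1}\big)\big(e_u^\top Ve_u\big)\le\frac{g^2}4+\sum_{w\in D,\ w<u}M_{w,u}^2 .$$
Definition 3 now gives
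$$\sum_{w\in D,\ w<u}\Delta_{w,u}^2\ge\frac1{25}\min\Big\{\frac{3g^2}4,1\Big\}\ge\epsilon^2 .$$

Thus $\tau(\epsilon)\le d+d\log_2(1+4n^2\Lambda^2/g^2)$. Moreover, $d/g^2\le H_d$ and $\sum_{u:\,g_u<\epsilon}g_u^{-2}\le H_d$. Substituting in (2) gives $\kappa=O(H_d\log(n\Lambda H_d))$. The sample complexity follows from Theorem 4. ∎

## C Proof of the lower bound

*Proof of Theorem 6.* Let $m=\min\{\lfloor d/2\rfloor-1,\lfloor n/4\rfloor\}$. Then $m\ge d/7$ and $2m+2\le d$. Put $\epsilon_j=\gamma_{2j}$ for $j\le m$, and $\eta=\gamma_1/\sqrt n$.

**The instances.** There are $n-m$ reference items $r_1,r_2,\dots$ in a known order. The logit of $r_i$ against $r_{i'}$ is $(i'-i)\ln3$. Insert the remaining items $h_1,\dots,h_m$ into distinct, uniformly random slots between consecutive references. Item $h_j$ has gap $\epsilon_j$ against its two neighbors. Every other pair involving an inserted item has gap $\eta$. All preferences agree with the resulting order.

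The reference block of the logit matrix has rank at most two. The remaining entries lie in $m$ rows and $m$ columns. The total rank is therefore at most $2m+2\le d$, and all entries lie in $[-2n,2n]$. The sorted adjacent gaps are
$$\gamma_2,\gamma_2,\gamma_4,\gamma_4,\dots,\gamma_{2m},\gamma_{2m},\tfrac14,\dots,\tfrac14 .$$
Every such instance lies in $\mathcal C$.

When all $\gamma_j$ equal $\Delta$, a $\Delta$-witness set for any interval consists of its top item, its top reference, and those predecessors of inserted items that lie in the interval. So $\tau(\Delta)\le m+2\le d$, as stated in Section 7.

**The cost of one inserted item.** Fix $j$ and condition on the slots of the other inserted items. The slot $s$ of $h_j$ is uniform among $Q=n-2m$ possibilities, where $Q\ge\max\{3,n/2\}$. Let $T_j$ be the number of comparisons involving $h_j$, and set
$$t=\frac{Q}{200\epsilon_j^2}.$$
Truncate the algorithm by aborting it just before $T_j$ would exceed $t$.

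Let $\mathbb P_s$ be the law of the truncated run when the slot is $s$. Let $\mathbb P_0$ be its law when all comparisons involving $h_j$ are fair coins and all other probabilities are unchanged. Let $N_s$ count comparisons between $h_j$ and the two references bordering slot $s$. Each reference borders at most two slots, so $\sum_sN_s\le2t$.

For $|x|\le\frac14$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le3x^2$. The chain rule for divergence [20, Lemma 15.1] expresses the divergence between two runs as the sum, over pairs, of the expected number of comparisons times the divergence of one comparison. Applying it to finite initial segments and taking the limit gives
$$\frac1Q\sum_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\frac3Q\sum_s\big(\epsilon_j^2\,\mathbb E_0N_s+\eta^2t\big)\le\frac{9\epsilon_j^2t}Q=0.045 .$$

Let $E_s$ be the event that the truncated algorithm returns the true ranking for slot $s$. These events are disjoint. By Pinsker's and Jensen's inequalities,
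$$\frac1Q\sum_s\mathbb P_s(E_s)\le\frac1Q+\sqrt{0.045/2}<\frac12 .$$
On the other hand, correctness and Markov's inequality give $\mathbb P_s(E_s)\ge\frac34-\mathbb E_sT_j/t$, where the expectation refers to the untruncated algorithm. Averaging over $s$ and then over the other slots,
$$\mathbb ET_j\ge\frac t4\ge\frac n{1600\,\epsilon_j^2}.$$

**Summing.** Each comparison involves at most two inserted items. The expected total number of comparisons is thus at least $\frac n{3200}\sum_{j=1}^m\gamma_{2j}^{-2}$. Since $\gamma_i^{-2}$ is nonincreasing in $i$,
$$\sum_{j=1}^m\gamma_{2j}^{-2}\ge\frac12\sum_{i=2}^{2m+1}\gamma_i^{-2}\ge\frac m{d-1}\sum_{i=2}^d\gamma_i^{-2}\ge\frac17\sum_{i=2}^d\gamma_i^{-2}.$$
Some instance in $\mathcal C$ has expected cost at least this average. ∎
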